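# LINEAR COMPLEMENTARITY FORMULATIONS OF BOUNDED QUADRATICALLY CONSTRAINED PROGRAMS WITH A NUMBER OF DISJUNCTIONS INDEPENDENT OF THE ACCURACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Giannessi and Tomasin, a solvable quadratic program with $m$ linear inequalities is equivalent to a linear program with linear complementarity constraints (LPCC) having $m$ complementary pairs. Peng, Hou, and Pang asked whether quadratic constraints satisfying the Slater condition can be treated likewise. Irrational optima rule out an exact rational formulation, and the known general formulations of accuracy $\varepsilon$ in $n$ variables use on the order of $n\log(1/\varepsilon)$ disjunctions. We remove the dependence on $\varepsilon$. Consider a rational, possibly nonconvex, quadratically constrained quadratic program with $n$ continuous variables confined to a given ball, $\ell$ binary variables, $m$ inequalities, and any number of equations. In time polynomial in the input length and $\log(1/\varepsilon)$, we deterministically construct an LPCC with $\ell+O(n(n+m))$ pairs whose optimal solutions are $\varepsilon$-feasible and $\varepsilon$-optimal. A randomized construction with one-sided error needs only $\ell+m+\min\{2n,O(q\log n)\}$ pairs, where $q$ counts the nonlinear constraints. The main tool is a deterministic continuation method that recovers any nonsingular zero of a polynomial system from a short index, at a cost polynomial in the logarithms of the zero's size, its conditioning, and the inverse accuracy.

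**Key words.** quadratically constrained quadratic program, linear program with complementarity constraints, mixed-integer formulation, homotopy continuation

**MSC codes.** 90C11, 90C20, 90C26, 90C33, 65H20

## 1. Introduction.

The theorem of Giannessi and Tomasin (the GT result) [11] separates a nonconvex quadratic program into a combinatorial part and a linear part. The first is one yes-or-no decision per inequality. Once these decisions are made, linear programming supplies every digit of the solution. This separation underlies the integer programming approach to quadratic programs [12, 16] and the progressive method of [28], and it is closely related to their membership in NP [27]. Bai, Mitchell, and Pang [1] obtained complementarity formulations for certain quadratically constrained quadratic programs (QCQPs) without Slater points. Peng, Hou, and Pang [21] extended the GT result to binary variables and many quadratic-defined problems, and left open the case of QCQPs that have Slater points.

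Read literally, over the rationals, their question has a negative answer, because the minimum of $x$ subject to $x^2\le2$ is irrational. The substantial question is whether the separation survives. Can a number of decisions that depends only on the dimensions of a QCQP determine its solution to any accuracy, through a linear program of polynomial size?

For convex problems no decisions are needed, by Ben-Tal and Nemirovski [5]. The same is true when the total number of constraints is fixed and one of them is ellipsoidal, since the problem is then solvable in polynomial time [6]. For general QCQPs, the most economical formulations known to us use $O(n\log(1/\varepsilon))$ binary variables; see Dong and Luo [10] and Beach et al. [2, 3]. They approximate the feasible set, and every formulation that does so needs this many in the worst case (Proposition 3.2). Nearly feasible rational certificates [7] also grow with the accuracy and with the length of the coefficients. Real algebraic methods [22] produce a number of candidate solutions that does not depend on $\varepsilon$, but take time exponential in $n$ to compute them.

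Our main result, Theorem 2.1, is that the separation survives for every bounded rational QCQP, with no convexity or constraint qualification. The number of disjunctions depends neither on $\varepsilon$ nor on the coefficients. It is quadratic in the dimensions for a deterministic construction and linear for a randomized one. With a bounded number of nonlinear constraints, the randomized count is one per inequality and one per binary variable. The LPCC simulates a computation and is large, so the theorem concerns combinatorial size and is not a proposal for a solver.

The proof requires that a prescribed critical point be computable in polynomial time from $O(n)$ bits. Homotopy methods name each zero of a polynomial system by a zero of a start system. Their known cost bounds, however, are average-case or smoothed, or are polynomial in a condition number [4, 8, 18], and the condition numbers here are exponentially large. Theorem 2.2 gives a deterministic worst-case bound that is polynomial in the logarithm of the conditioning at the prescribed zero alone.

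## 2. The Binary-Constrained QCQP.

We study the problem

$$
\begin{array}{ll}
\underset{x\in\mathbb R^n,\ w\in\{0,1\}^\ell}{\textbf{minimize}} & f(x,w)\\
\textbf{subject to} & g_i(x,w)\le0,\quad i=1,\dots,m\\
& h_i(x,w)=0,\quad i=1,\dots,p\\
\textbf{and} & g_0(x)\triangleq\|x\|^2-R^2\le0,
\end{array}\tag{2.1}
$$

where $n\ge1$ and the norm is Euclidean. There are two standing assumptions:

- **(rational quadratic data)** $f$, $g_i$, and $h_i$ are polynomials of degree at most two with rational coefficients;
- **(explicit bound)** the integer $R\ge1$ is part of the input.

Let $q\ge1$ be the number of constraints, $g_0$ included, that are not affine in $x$. Let $v^*$ be the optimal value when (2.1) is feasible. A pair $(x,w)$ with $w$ binary is *$\varepsilon$-feasible* if $g_i\le\varepsilon$ for $i=0,\dots,m$ and $|h_i|\le\varepsilon$ for all $i$.

Consider a rational LPCC whose variables include $(x,w)$. We call it

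- *sound* if, at each of its feasible points, $(x,w)$ is $\varepsilon$-feasible and the linear objective equals $f(x,w)$;
- *complete* if, whenever (2.1) is feasible, it has a feasible point of objective value at most $v^*+\varepsilon$.

An LPCC with both properties is an *$\varepsilon$-reformulation*. Its optimal value minus $\varepsilon$ is a lower bound on $v^*$, and its infeasibility proves that (2.1) is infeasible.

**THEOREM 2.1.** Given (2.1) and a rational $\varepsilon\in(0,1]$, each of the following can be constructed in time polynomial in the encoding length of these data.

(a) Deterministically: an $\varepsilon$-reformulation with $\ell+m+2n+n(8n+m+11)$ complementary pairs.

(b) From a seed of $n(8n+m+11)$ bits: an LPCC with
$$\ell+m+\min\{\,2n,\ 4q\lceil\log_2(2n+1)\rceil\,\}$$
pairs that is sound for every seed and complete for at least three quarters of the seeds. If $q$ is bounded by a constant, $\ell+m$ pairs suffice.

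All pairs have the form $0\le s_i\perp1-s_i\ge0$. Thus these LPCCs are also mixed-integer linear programs with the same number of binary variables.

The proof rests on the next theorem, which is established in Section 4. Let $\nu\ge1$, $d\ge2$, and $\sigma\ge\max(\nu,d)$ be integers. A *system of size $\sigma$* is a map $F:\mathbb C^\nu\to\mathbb C^\nu$ whose components are rational polynomials of degree less than $d$, each with coefficients of total modulus at most $2^\sigma$. It is given by a procedure that evaluates it at points of $\mathbb Q[\mathrm i]^\nu$ in time polynomial in $\sigma$ and the length of the point. A zero $x$ is *$\sigma$-regular* if $\|x\|\le2^\sigma$ and $|\det DF(x)|\ge2^{-\sigma}$.

**THEOREM 2.2.** There is a deterministic algorithm that, given a system of size $\sigma$ and one of $d^\nu$ indices, returns a list of points in time polynomial in $\sigma$. Every $\sigma$-regular zero lies within $2^{-\sigma}$ of a point in the list of some index.

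Nothing is assumed about the other zeros of $F$, which may be singular or nonisolated.

### 2.1. The linearization of (2.1).

We prove Theorem 2.1 in four steps. In Steps 1–3, (2.1) is feasible and $(x^*,w^*)$ is an optimal solution. We fix $w=w^*$ and omit it. All parameters are chosen from the data alone, uniformly in $w$.

**Step 1: penalization.** Let $C_0$ be one plus the sum of the moduli of the coefficients of $f$, so that $|f(x)|+\|x\|\le C_0(R^2+\|x\|^2)$. Put
$$W(x)\triangleq\sum_{i=0}^m\big(g_i(x)^+\big)^2+\sum_{i=1}^p h_i(x)^2,\qquad M\triangleq\frac{20C_0R^2}{\varepsilon^2},\qquad\delta\triangleq\frac{\varepsilon}{6nR}.$$
For $c\in[0,\delta)^n$, let $x_c$ minimize the coercive $C^1$ function $f(x)+MW(x)-c^\top x$. Comparison with $x^*$ gives
$$MW(x_c)\le C_0\big(3R^2+\|x_c\|^2\big)\le C_0\big(4R^2+W(x_c)^{1/2}\big).$$
This excludes $W(x_c)\ge1$, and then yields $W(x_c)\le\varepsilon^2/4$. Hence
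$$x_c\text{ is }\tfrac\varepsilon2\text{-feasible},\qquad\|x_c\|\le2R,\qquad f(x_c)\le v^*+3R\|c\|\le v^*+\tfrac\varepsilon2.\tag{2.2}$$
For $I\subseteq\{0,\dots,m\}$ define the cubic map
$$F_I\triangleq\nabla\Big(f+M\sum_{i\in I}g_i^2+M\sum_{i=1}^p h_i^2\Big).$$
Stationarity gives $F_I(x_c)=c$ for $I=\{i\mid g_i(x_c)>0\}$.

**Step 2: removal of degeneracy.** Let $G\triangleq2^{8n+m+11}$. A seed is a point $c$ of the grid $(\delta/G)\{0,\dots,G-1\}^n$.

**LEMMA 2.3.** One can compute in polynomial time a rational $\kappa\in(0,1]$ such that at least three quarters of the seeds $c$ have the following property. For every $I$ and every real $x$ with $\|x\|\le2R$ and $F_I(x)=c$, all singular values of $DF_I(x)$ exceed $\kappa$.

*Proof.* Let $\mathcal B_I$ be the image under $F_I$ of the points of the ball $\|x\|\le2R$ at which $DF_I$ has a singular value at most $\kappa$. Let $\Lambda\ge1$ bound $\|DF_I\|$ on this ball for all $I$ and $w$. The area formula gives $\operatorname{vol}\mathcal B_I\le\kappa\Lambda^{n-1}(4R)^n$. Choose $\kappa$ so that this is at most $2^{-m-4}\delta^n$.

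The intersection of $\mathcal B_I$ with a line parallel to the $i$th axis is a continuous image of a real algebraic set of the form
$$\|x\|^2+y_1^2=4R^2,\quad\|v\|^2=1,\quad\|DF_I(x)v\|^2+y_2^2=\kappa^2,\quad(F_I(x))_j=c_j\ \ (j\ne i).$$
By Milnor [20, Theorem 2], a subset of $\mathbb R^N$ defined by equations of degree at most $D$ has at most $D(2D-1)^{N-1}$ connected components. So the intersection consists of at most $6\cdot11^{2n+1}$ intervals or points.

Replace the uniform distribution on $[0,\delta)$ by the uniform distribution on its $G$ grid points, one coordinate at a time. Each replacement raises the probability of $\mathcal B_I$ by at most $6\cdot11^{2n+1}/G$. The fraction of seeds in $\mathcal B_I$ is therefore at most
$$2^{-m-4}+6n\cdot11^{2n+1}/G\le2^{-m-3}.$$
Summing over the $2^{m+1}$ sets $I$ finishes the proof. ∎

**Step 3: a short index for $x_c$.** Let $c$ have the property in Lemma 2.3. Then $x_c$ is a $\sigma$-regular zero of $F_I-c$ for a polynomially bounded $\sigma$. By Theorem 2.2 with $\nu=n$ and $d=4$, it can be recovered to any polynomial number of digits from an index of $2n$ bits.

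When $q<n$ we may first eliminate variables, in the manner of Grigoriev and Pasechnik [13]. Let $\pi_1,\dots,\pi_q$ be the nonlinear constraint functions. Put $M_i=M$ if $\pi_i$ occurs in $F_I$, and $M_i=0$ otherwise. The equation $F_I(x)=c$ is equivalent to
$$A(\lambda)x+b(\lambda)=0,\qquad\lambda_i-2M_i\pi_i(x)=0\quad(i=1,\dots,q),\tag{2.3}$$
where $A$ and $b$ are affine in $\lambda$. At the solution $(x_c,\lambda_c)$,
$$DF_I=A(\lambda_c)+\sum_{i=1}^q2M_i\nabla\pi_i\nabla\pi_i^\top .$$
A Schur complement shows that the Jacobian determinant of (2.3) there is $\det DF_I(x_c)$.

The sum has rank at most $q$, so $A(\lambda_c)$ has $n-q$ singular values exceeding $\kappa$. By the Cauchy–Binet formula, some minor $D(\lambda)$ of order $n-q$ satisfies $|D(\lambda_c)|\ge(\kappa/2)^n$. Solve the corresponding $n-q$ equations for the corresponding components of $x$. Cramer's rule gives $x=X(y,\lambda)/D(\lambda)$, where $y$ consists of the other $q$ components and $\deg X\le n$.

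Substitute this into the remaining $2q$ equations and multiply each by $D^2$. The result is a square system in $(y,\lambda)$ of degree at most $2n$. It is evaluated by computing determinants, so its size is polynomially bounded. Its Jacobian determinant at the zero corresponding to $x_c$ is $\pm D(\lambda_c)^{4q-1}\det DF_I(x_c)$.

Theorem 2.2 therefore applies with $\nu=2q$ and $d=2n+1$. Recovering $x$ as $X/D$ loses only polynomially many digits. There are at most $n^{2q}$ minors, so the minor and the index together take at most $4q\lceil\log_2(2n+1)\rceil$ bits.

**Step 4: passage to linear constraints.** Define a *decoder* as follows. It receives a seed, a vector $w$, the set $I\setminus\{0\}$, and the shorter of the two descriptions in Step 3. It runs the algorithm of Theorem 2.2 both with $0\in I$ and with $0\notin I$. It rounds the real parts of the resulting points $x$ to a fixed number of binary places and tests $\varepsilon$-feasibility exactly. It returns an $\varepsilon$-feasible candidate of least objective value together with that value, or rejects if there is none.

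All functions in (2.1) have Lipschitz constants of polynomial encoding length on $\|x\|\le3R$. Polynomially many places thus keep the effect of all errors near $x_c$ below $\varepsilon/2$. By (2.2) and Step 3, for each seed with the property in Lemma 2.3, some input makes the decoder return a value at most $v^*+\varepsilon$. On every input, whether or not (2.1) is feasible, any returned point is $\varepsilon$-feasible.

The decoder runs in polynomial time. With the problem data fixed, it can be converted in polynomial time into a circuit of AND and NOT gates. We use the standard simulation of a circuit by linear inequalities [26]. Give each wire a continuous variable, and impose
$$
\begin{array}{ll}
0\le s_i\perp1-s_i\ge0&\text{for each free input }s_i,\\
y=1-y'&\text{for each gate }y=\text{NOT }y',\\
0\le y\le y',\quad y\le y'',\quad y\ge y'+y''-1&\text{for each gate }y=y'\text{ AND }y''.
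\end{array}
$$
By induction, these constraints force every wire to its Boolean value. Require the acceptance wire to equal one. The returned $x$ and $f(x,w)$ have fixed denominators, so they are affine functions of the output wires. Minimize the latter.

Fixing the seed gives (b), and making the seed a free input gives (a). If $q$ is bounded, Step 3 has only polynomially many descriptions, and the decoder can try them all. This proves Theorem 2.1. ∎

Running the decoder on $j$ independent seeds lowers the failure probability in (b) to $4^{-j}$ without adding a pair.

## 3. Special Cases and Limits.

A complementarity condition consists of linear inequalities and one quadratic equation. Problem (2.1) therefore contains the bounded rational instances of the model of [21], with arbitrary quadratic constraints added.

In general an $\varepsilon$-feasible point can have a value far below $v^*$ [7]. For convex constraints with a Slater point, this can be prevented.

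**COROLLARY 3.1.** Let $\ell=p=0$ and let $g_1,\dots,g_m$ be convex; $f$ may be indefinite. Suppose that the input includes a rational $\widehat x$ with $g_i(\widehat x)<0$ for $i=0,\dots,m$. Then Theorem 2.1 holds with exact feasibility in the definition of soundness. In particular, the optimal value of the reformulation lies in $[v^*,v^*+\varepsilon]$.

*Proof.* Let $\gamma\triangleq-\max_i g_i(\widehat x)$. Run the decoder with accuracy $\varepsilon'$, and replace its output $x$ by $(1-\theta)x+\theta\widehat x$, where $\theta=\varepsilon'/(\varepsilon'+\gamma)$. By convexity the new point is feasible. It lies within $3R\varepsilon'/\gamma$ of $x$, so an $\varepsilon'$ of polynomial length keeps the total objective error below $\varepsilon$. ∎

### 3.1. Three obstructions.

The next result shows that some error is unavoidable and that the formulation cannot be a relaxation of the feasible set. It also shows, conditionally, that the term $2n$ has the right order. Part (ii) uses the midpoint argument of Lubin, Vielma, and Zadik [19].

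**PROPOSITION 3.2.** The following statements hold.

(i) No rational LPCC has the same optimal value as $\min\{x\mid x^2\le2\}$.

(ii) Let $n\ge2$ and $0<\varepsilon\le1/4$. Let $Z\subseteq\mathbb R^n$ be a projection of the feasible set of an LPCC with $k$ pairs. If $Z$ contains $\{x\mid1\le\|x\|^2\le4\}$ and $\|x\|^2\ge1-\varepsilon$ on $Z$, then $k\ge\frac{n-1}2\log_2\frac1{4\varepsilon}$.

(iii) Under the exponential time hypothesis, no polynomial-time algorithm constructs $\frac1{100}$-reformulations with $o(n)$ pairs for all instances with $\ell=m=0$. Under its randomized version, the same holds for randomized constructions.

*Proof.* (i) The feasible set of a rational LPCC is a finite union of rational polyhedra, so a finite optimal value is rational.

(ii) The set $Z$ is a union of $2^k$ convex sets. If unit vectors $x,y$ lie in one of them, their midpoint gives $1-\|x-y\|^2/4\ge1-\varepsilon$. Each set therefore meets the unit sphere inside a cap of chordal radius $2\sqrt\varepsilon$. Such a cap has normalized measure at most $(2\sqrt\varepsilon)^{n-1}$.

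(iii) Encode a 3-SAT formula by the equations $x_i^2=x_i$ and, for each clause with literals $a,b,c$, the equations $y=(1-a)(1-b)$ and $y(1-c)=0$ in a new variable $y$. Here $n$ is the number of variables plus clauses, and we take $R=n$. Any $\frac1{100}$-feasible point rounds to a satisfying assignment. Solving $2^k$ linear programs would thus decide the formula in time $2^{o(n)}$, which the hypothesis excludes [17]. ∎

## 4. The Reversible Continuation Method.

This section proves Theorem 2.2, and its notation is independent of Section 2.1. We join $F$ to a system with $d^\nu$ known zeros by a complex curve. On this curve we build a flow network in which outflow exceeds inflow. A token placed at the desired zero then reaches a known zero after polynomially many reversible moves. The algorithm runs these moves backward.

Some ingredients have antecedents. Step sizes governed by the nearest singularity are used in [24]. The subharmonicity of minus the logarithm of a boundary distance is classical [15], as is the regularized distance [23]. Reversible routing with a register is in the spirit of rotor-router and catalytic walks [9, 14] and of bits-back coding [25].

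We write $\mathrm{poly}$ for a bound that is a fixed polynomial in $\sigma$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. After dividing $F$ by $2^\sigma$, the coefficients of each component have total modulus at most one. Fix a zero $x^*$ that was $\sigma$-regular before this scaling. No parameter below depends on its choice.

**LEMMA 4.1.** Let $G$ be a polynomial self-map of $\mathbb C^\nu$ and let $\Lambda\ge1$. Suppose that $\|DG(x)^{-1}\|\le\Lambda$, that $\|D^2G\|\le\Lambda$ on the unit ball about $x$, and that $\|G(x)\|\le1/(4\Lambda^3)$. Then $G$ has exactly one zero within $1/(2\Lambda^2)$ of $x$. This zero is within $2\Lambda\|G(x)\|$ of $x$, and $\|DG^{-1}\|\le2\Lambda$ there.

*Proof.* On the ball of radius $1/(2\Lambda^2)$, the map $y\mapsto y-DG(x)^{-1}G(y)$ has derivative of norm at most $1/2$. It moves the center by at most half the radius, so it is a contraction of the ball into itself. ∎

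The iteration computes the zero to any number of digits in polynomial time. If $G$ and $x$ depend holomorphically on a parameter, so does the zero. In our applications, Cramer's rule gives $\Lambda=e^{\mathrm{poly}}$ whenever the arguments and the reciprocal of the Jacobian determinant are at most $e^{\mathrm{poly}}$ in modulus. Derivatives of $F$ are obtained by interpolation along coordinate lines.

### 4.1. The solution curve.

For $t\in\mathbb C$ put
$$H_i(x,t)\triangleq x_i^d-1-tF_i(x),\qquad J\triangleq\det\partial_xH,$$
$$S\triangleq\{z=(x,t)\mid H=0,\ J\ne0,\ t\ne0\}.$$
The projection $t:S\to\mathbb C$ is locally biholomorphic. We record three facts.

**(S1) Bounds.** If $H(x,t)=0$ and $X=\|x\|_\infty\ge1$, then $X^d\le1+|t|X^{d-1}$. Bounding the row sums of $\partial_xH$ as well, we get
$$\|x\|_\infty\le1+|t|,\qquad|J|\le(2d)^\nu(1+|t|)^{\nu(d-1)}\qquad\text{whenever }H=0.\tag{4.1}$$

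**(S2) Start sheets.** Let $t_0\triangleq1/(16d)$, and let $\zeta$ be a vector of $d$th roots of unity. For $|t|\le2t_0$, the map
$$x\mapsto\big(\zeta_i(1+tF_i(x))^{1/d}\big)_{i=1}^\nu$$
sends the polydisc $\|x\|_\infty\le1+1/d$ into itself, because $|tF_i|<1/5$ there. Its derivative has $\infty$-norm at most $1/4$. Its fixed point is thus a nonsingular zero of $H(\cdot,t)$, holomorphic in $t$ and computable by iteration. We call this branch *sheet $\zeta$*. By (4.1), every zero with $|t|\le2t_0$ lies on one of the $d^\nu$ sheets. The vectors $\zeta$ are the indices of Theorem 2.2.

**(S3) Target.** Let $T\le e^{\mathrm{poly}}$ be a sufficiently large power of two. Apply Lemma 4.1 at $x^*$ to $-H(\cdot,T)/T$, which is a small perturbation of $F$. This gives a point $z^\circ=(x^\circ,T)\in S$ with $\|x^\circ-x^*\|\le2^{-\sigma-1}$ and $|J(z^\circ)|\ge1$.

For $z=(x,t)\in S$, let $r(z)$ be the largest radius of an open disc about $t$ over which $S$ has a holomorphic section through $z$. Write $z+\tau$ for the point of this section over $t+\tau$. Uniqueness of continuation gives
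$$0<r(z)\le|t|,\qquad|r(z+\tau)-r(z)|\le|\tau|.\tag{4.2}$$
By (S2), $r(z)=|t|$ when $|t|\le t_0$.

**LEMMA 4.2.** For each $z\in S$ there is $\tau_0$ with $|\tau_0|=r(z)$ such that $r(z+\tau)\le|\tau-\tau_0|$ whenever $|\tau|<r(z)$.

*Proof.* Suppose that $r(z+\tau)\ge\delta>0$ throughout the disc, and consider the sections over the discs of radius $\delta$ centered in it. Two such discs that intersect both contain the midpoint of their centers, where both sections equal the original one. The sections therefore glue over a larger disc, a contradiction.

Hence $r(z+\tau_k)\to0$ along some sequence $\tau_k\to\tau_0$. By (4.2), $|\tau_0|=r(z)$ and $\tau\mapsto r(z+\tau)$ is 1-Lipschitz on the disc. Let $k\to\infty$ in $r(z+\tau)\le r(z+\tau_k)+|\tau-\tau_k|$. ∎

Suppose now that, for some polynomially bounded $K\ge0$,
$$e^{-K}\le|t|\le e^K,\qquad|J(z)|\ge e^{-K}.\tag{4.3}$$
Write $r=r(z)$ and $A\triangleq\nu\log(2d)+\nu d(K+2)$. By (4.1), the harmonic function $A-\log|J(z+\tau)|$ is nonnegative on $|\tau|<r$. Harnack's inequality gives
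$$0\le A-\log|J(z+\tau)|\le(A+K)\,\frac{r+|\tau|}{r-|\tau|}.\tag{4.4}$$
In particular, the points $z+\tau$ with $|\tau|\le3r/4$ satisfy (4.3) with a larger polynomial bound.

A point $z$ is *stored* if $t$ is a given Gaussian rational of polynomial length and $x$ is known accurately enough to be refined by Lemma 4.1.

**LEMMA 4.3.** If $z$ satisfies (4.3), then $r(z)\ge e^{-\mathrm{poly}}$. If $z$ is also stored, then:

(i) for Gaussian rational $\tau$ of polynomial length with $|\tau|\le3r/4$, the point $z+\tau$ can be computed and stored in polynomial time;

(ii) $r(z)$ can be computed to relative error $\eta$ in time polynomial in $\sigma$ and $1/\eta$.

*Proof.* For $|\tau|\le e^{-\mathrm{poly}}$, Lemma 4.1 applies to $H(\cdot,t+\tau)$ at $x$. This proves the lower bound and evaluates $z+\tau$ on that small disc.

Let $\sum_k a_k\tau^k$ be the Taylor series of $Y(\tau)\triangleq\big(x(z+\tau),\,1/J(z+\tau)\big)$. The trapezoidal rule for Cauchy's integral, on a circle of half the small radius, converges geometrically. So $a_0,\dots,a_M$ can be computed to $b$ digits in time polynomial in $\sigma$, $M$, and $b$.

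Let $0<\eta\le1/8$. By (4.1) and (4.4), $\|Y\|\le e^E$ on $|\tau|\le(1-\eta)r$, where $E=\mathrm{poly}/\eta$. Cauchy's estimate gives
$$0<\varrho\le(1-\eta)r\ \Longrightarrow\ \|a_k\|\varrho^k\le e^E\quad\text{for all }k.\tag{4.5}$$
Taking $\eta=1/8$ and summing polynomially many terms proves (i).

For (ii), we claim that for a suitable $M$ polynomial in $\sigma$ and $1/\eta$,
$$0<\varrho\le|t|\ \text{ and }\ \|a_k\|\varrho^k\le2e^E\text{ for }k\le M\ \Longrightarrow\ r\ge(1-\eta)\varrho.\tag{4.6}$$
Let $(\widetilde x,\widetilde y)$ be the Taylor polynomial of $Y$ of degree $M$. Its norm on $|\tau|\le\varrho$ is at most $2(M+1)e^E$. The residuals
$$H(\widetilde x(\tau),t+\tau)\qquad\text{and}\qquad\widetilde y(\tau)\,J(\widetilde x(\tau),t+\tau)-1$$
vanish to order $M+1$ at zero. On this disc they are bounded by $e^{E'}$, with $E'$ polynomial in $\sigma$, $E$, and $\log M$. By the Schwarz lemma, they are at most $e^{E'-\eta M}$ on $|\tau|\le(1-\eta)\varrho$.

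Once this bound is below $1/2$, we have $|J|\ge1/(2|\widetilde y|)$ along the approximation. The constant $\Lambda$ of Lemma 4.1 at $\widetilde x(\tau)$ then has a logarithm polynomial in $\sigma$, $E$, and $\log M$. Hence some $M$ polynomial in $\sigma$ and $1/\eta$ gives $e^{E'-\eta M}\le1/(4\Lambda^3)$. Lemma 4.1 now produces a holomorphic section of $S$ through $z$ over $|\tau|<(1-\eta)\varrho$, proving (4.6).

Start from a rational $\varrho\in[(1-\eta)|t|,|t|]$. Test the first $M+1$ coefficients accurately enough to distinguish the thresholds $e^E$ and $2e^E$, and multiply $\varrho$ by $1-\eta$ until the test passes. By (4.5), this takes $\mathrm{poly}/\eta$ trials. By (4.5) and (4.6), the final value is $(1+O(\eta))r$. ∎

### 4.2. A strictly subharmonic potential.

Put $B\triangleq\nu d$ and $K\triangleq\lceil B\log(4T/t_0)+\nu\log(2d)+6\rceil$. Define
$$\Omega\triangleq\{z\in S\mid t_0/2\le|t|\le e^K,\ |J(z)|\ge e^{-K}\}.$$
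This set contains $z^\circ$, and its points satisfy (4.3). By Lemma 4.3, there is a polynomially bounded $K'\ge K$ with $e^{-K'}\le r\le e^{K'}$ on $\Omega$. With $\alpha\triangleq1/K'$, define on $S$
$$\Psi(z)\triangleq\log|J(z)|-B\log|t|+r(z)^{-\alpha}.$$
The first term keeps an ascending path away from singularities, the second draws it toward $t=0$, and the third makes $\Psi$ strictly subharmonic. On $\Omega$ we have $1/e\le r^{-\alpha}\le e$ and $|\Psi|\le\mathrm{poly}$.

**LEMMA 4.4.** There is a polynomially bounded integer $L\ge1$ such that the following hold for every $z\in\Omega$, with $r=r(z)$, on the disc $|\tau|\le r/2$.

(i) $|\Psi(z+\tau)-\Psi(z)|\le L|\tau|/r$.

(ii) There is a smooth function $\psi(\tau)\le\Psi(z+\tau)$ with
$$\psi(0)=\Psi(z),\qquad\Delta\psi(0)\ge\frac1{Lr^2},\qquad\|D^k\psi\|\le\frac L{r^k}\quad(k=1,2,3).$$

(iii) If $|t|>t_0$ and $\Psi(z+\tau)\ge\Psi(z^\circ)$, then $z+\tau\in\Omega$.

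*Proof.* With $\tau_0$ from Lemma 4.2, take
$$\psi(\tau)\triangleq\log|J(z+\tau)|-B\log|t+\tau|+|\tau-\tau_0|^{-\alpha}.$$
It lies below $\Psi(z+\tau)$, with equality at zero. Its first two terms are harmonic, so $\Delta\psi(0)=\alpha^2r^{-\alpha-2}\ge\alpha^2/(er^2)$.

By (4.4) and the interior estimates for harmonic functions, the $k$th derivatives of the first term are $O((A+K)r^{-k})$. Those of the other two terms are $O(Br^{-k})$, since $|t|\ge r$. By (4.2), $r(z+\tau)^{-\alpha}$ has Lipschitz constant $O(1/r)$. This proves (i) and (ii).

For (iii), write $z+\tau=(x',t')$. Then $|t'|\ge|t|/2>t_0/2$ and $r(z+\tau)^{-\alpha}\le2e<6$. Since $\Psi(z^\circ)\ge-B\log T$,
$$\log|J(z+\tau)|\ge B\log(|t'|/T)-6\ge-K.$$
If $|t'|\ge1$, the first inequality and (4.1) give
$$\nu\log|t'|\le B\log(2T)+\nu\log(2d)+6\le K.\qquad∎$$

### 4.3. The flow network.

The radius $r$ may range over exponentially different scales, so the mesh must adapt to it. We use continuous weights throughout. The algorithm will then never need to decide an exact comparison between algebraic numbers.

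Let $C$ be a sufficiently large absolute integer constant, and put
$$P\triangleq CL^2,\qquad Q\triangleq CL^2P^2,\qquad\Gamma\triangleq CLQ^2,\qquad\chi(\tau)\triangleq\big((1-16|\tau|^2)^+\big)^4.$$
We identify $\mathbb C$ with $\mathbb R^2$ and write $d\tau$ for area measure. Define a smoothed step length
$$\rho(z)\triangleq\frac1P\int_{|\tau|<r(z)}\chi\!\Big(\frac{\tau}{r(z+\tau)}\Big)\frac{d\tau}{r(z+\tau)}.$$
Write $r=r(z)$. By (4.2), the integrand vanishes outside $|\tau|\le r/3$, so $\rho(z)\le r/P$. For $|\tau'|\le r/8$, a change of variables gives
$$\rho(z+\tau')=\frac1P\int_{|\tau|\le r/2}\chi\!\Big(\frac{\tau-\tau'}{r(z+\tau)}\Big)\frac{d\tau}{r(z+\tau)}.\tag{4.7}$$
Derivatives in $\tau'$ fall only on $\chi$. On this disc, therefore,
$$\rho=\Theta(r/P),\qquad\|D\rho\|=O(1/P),\qquad\|D^2\rho\|=O(1/(Pr)).\tag{4.8}$$

Put $\kappa(z,\tau)\triangleq\rho(z)^{-4}\chi(\tau/\rho(z))$. Radial symmetry and scaling show that
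$$\int\kappa(z,\tau)\,\tau\,d\tau=0,\qquad\int\kappa(z,\tau)\,\tau\tau^\top d\tau=2\beta I_2,\tag{4.9}$$
where the absolute constant $\beta>0$ does not depend on $z$. Define
$$c(z,z+\tau)\triangleq\kappa(z+\tau/2,\ \tau),$$
and let $c=0$ for pairs not of this form. If $c(z,z+\tau)>0$, then $|\tau|\le r/P\le r/8$. Because it is defined at the midpoint, $c$ is symmetric.

For $j\in\mathbb Z$, let $\omega_j(z)\triangleq\big(1-|j+\log_2(r(z)/Q)|\big)^+$, so that $\sum_j\omega_j=1$. A *node* is a pair $a=(z,j)$ with $t(z)\in2^{-j}\mathbb Z[\mathrm i]$ and weight $\omega_a\triangleq\omega_j(z)>0$. Thus
$$\frac{r(z)}{2Q}<2^{-j}<\frac{2r(z)}Q.$$
Put $\mu_a\triangleq4^{-j}\omega_a$. Functions on $S$ are applied to a node through its point. Nodes $a,b$ are *neighbors* if $c(a,b)>0$. The flow from $a$ to $b$ is
$$\Phi(a,b)\triangleq\mu_a\,\mu_b\,c(a,b)\,\big(\Psi(b)-\Psi(a)\big)^+.$$
Write $\operatorname{Out}(a)\triangleq\sum_b\Phi(a,b)$ and $\operatorname{In}(a)\triangleq\sum_b\Phi(b,a)$.

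**LEMMA 4.5.** For every node $a=(z,j)$ with $z\in\Omega$:

(i) $a$ has at most $\Gamma$ neighbors, and $\operatorname{In}(a)\le\Gamma$;

(ii) $\Phi(a,b)\le\omega_a\,\omega_b\min\{1,(\Psi(b)-\Psi(a))^+\}$ for all $b$;

(iii) $\operatorname{Out}(a)\ge\operatorname{In}(a)+\omega_a/\Gamma$.

*Proof.* Write $r=r(z)$ and $\rho=\rho(z)$. The neighbors $b$ have points $z+\tau_b$ with $|\tau_b|\le r/P$. They lie on $O(1)$ lattices of spacing $\Theta(r/Q)$, so they number $O(Q^2/P^2)$. For each of them,
$$\mu_a\mu_b\,c(a,b)\le\omega_a\omega_b\,O(P^4/Q^4)\le\omega_a\omega_b,\qquad|\Psi(b)-\Psi(a)|\le L/P\le1.$$
This proves (i) and (ii).

For (iii), take $\psi$ from Lemma 4.4 and put $G(\tau)\triangleq\kappa(z+\tau/2,\tau)\,(\psi(\tau)-\psi(0))$. By the symmetry of $c$,
$$\operatorname{Out}(a)-\operatorname{In}(a)=\mu_a\sum_b\mu_b\,c(a,b)\big(\Psi(b)-\Psi(a)\big)\ge\mu_a\sum_b\mu_b\,G(\tau_b).\tag{4.10}$$

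We first estimate the integral of $G$. On $|\tau|\le r/P$, (4.8) and Lemma 4.4 give
$$
\begin{aligned}
\kappa(z+\tau/2,\tau)&=\kappa(z,\tau)+\tfrac12\tau^\top\nabla_z\kappa(z,\tau)+O\big(\rho^{-4}|\tau|^2/r^2\big),\\
\psi(\tau)-\psi(0)&=\tau^\top\nabla\psi(0)+\tfrac12\tau^\top D^2\psi(0)\,\tau+O\big(L|\tau|^3/r^3\big),
\end{aligned}
$$
where $\nabla_z\kappa=O(\rho^{-4}/r)$. Multiply the two expansions and integrate. By (4.9), the products of $\kappa(z,\tau)$ with the linear and quadratic terms contribute $0$ and $\beta\Delta\psi(0)$, respectively. The product of the two first-order terms contributes zero, because it is a derivative in $z$ of the constant second moment in (4.9). All other terms are $O(L\rho^{-4}|\tau|^3/r^3)$. Hence
$$\int G\,d\tau=\beta\Delta\psi(0)+O\Big(\frac L{Pr^2}\Big).$$

The terms of level $j'$ in $\sum_b\mu_bG(\tau_b)$ form a Riemann sum, of mesh $O(r/Q)$, for $\omega_{j'}(z+\tau)G(\tau)$. This function has Lipschitz constant $O(L\rho^{-4}/r)$ and is supported in a disc of radius $O(\rho)$. The quadrature error is thus $O(L/(Q\rho^2))$. There are $O(1)$ relevant levels, and their weights sum to one. Therefore
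$$\sum_b\mu_bG(\tau_b)\ge\frac{\beta}{Lr^2}-O\Big(\frac L{Pr^2}\Big)-O\Big(\frac{LP^2}{Qr^2}\Big)\ge\frac\beta{2Lr^2}.$$
Since $\mu_a\ge\omega_ar^2/(4Q^2)$, (4.10) gives (iii). ∎

### 4.4. Finite termination and reversal.

Order the neighbors of a node lexicographically by $(j,\operatorname{Re}t,\operatorname{Im}t)$, and denote this order by $\prec$. Let $u\triangleq1/(4\Gamma^2)$, and define
$$\Phi'(a,b)\triangleq\big(\Phi(a,b)-2u\omega_a\big)^+,$$
$$U(a,b)\triangleq\sum_{b'\prec b}\Phi'(a,b'),\qquad V(a,b)\triangleq\sum_{a'\prec a}\Phi(a',b).$$
Thus $U$ lays the trimmed outflows of $a$ end to end, and $V$ does the same for the full inflows of $b$.

A *state* is a pair $(a,s)$, where $a$ is a node in $\Omega$ with $\omega_a\ge2u$, and $0\le s\le\operatorname{In}(a)$. It is *terminal* if $|t(a)|\le t_0$. By Lemma 4.5,
$$\sum_b\Phi'(a,b)\ge\operatorname{Out}(a)-2u\Gamma\omega_a>\operatorname{In}(a).$$
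So for each state there is exactly one $b$ with $U(a,b)\le s<U(a,b)+\Phi'(a,b)$. The *successor* of a nonterminal state is $(b,s')$, where
$$s'\triangleq s-U(a,b)+V(a,b)+u\omega_a.\tag{4.11}$$

**PROPOSITION 4.6.** The successor of a nonterminal state is a state, and
$$V(a,b)+2u^2\ \le\ s'\ \le\ V(a,b)+\Phi(a,b)-2u^2,\tag{4.12}$$
provided that $\Psi(a)\ge\Psi(z^\circ)$. Moreover, some state at $z^\circ$ reaches a terminal state after at most $N=\mathrm{poly}$ successor moves.

*Proof.* The choice of $b$ and the bound $\omega_a\ge2u$ give (4.12). Since $\Phi(a,b)>2u\omega_a$, Lemma 4.5(ii) implies both
$$\omega_b\ge2u\qquad\text{and}\qquad\Psi(b)\ge\Psi(a)+2u.$$
By Lemma 4.4(iii), $b$ lies in $\Omega$. By (4.12), $0\le s'\le\operatorname{In}(b)$. So $(b,s')$ is a state.

Choose $j$ with $\omega_j(z^\circ)\ge1/2$. As $T$ is a power of two and $2^{-j}\le T$, the pair $(z^\circ,j)$ is a node. Start there with $s=0$. Every move stays in $\Omega$ and raises $\Psi$ by at least $2u$. Since $|\Psi|\le\mathrm{poly}$ on $\Omega$ and $1/u\le\mathrm{poly}$, a terminal state is reached after polynomially many moves. ∎

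By (4.12), the successor determines the preceding node, even if $s'$ is slightly wrong. This leads to the following procedure.

**Algorithm 4.1** Recovery of zeros from an index

> **Input:** the system $F$ and an index $\zeta$.
>
> **for** each node $b$ on sheet $\zeta$ with $t_0/2\le|t(b)|\le t_0$, and each $s\in u^2\mathbb Z\cap[0,\Gamma]$, **repeat** $N$ times:
>
> 1. Find the neighbor $a$ of $b$ with $V(a,b)\le s<V(a,b)+\Phi(a,b)$.
> 2. Set $s\leftarrow s+U(a,b)-V(a,b)-u\omega_a$, and then $b\leftarrow a$.
> 3. Append the $x$-component of $b$, to accuracy $2^{-\sigma-1}$, to the list.
>
> Compute the interval endpoints in step 1 and the three terms in step 2 to accuracy $u^2/(10N)$. Abandon a run, keeping its output, if step 1 fails or if a step exceeds the polynomial time bound valid in $\Omega$.

*Proof of Theorem 2.2.* On the starting annulus $r=|t|$, so there are $O(Q^2)$ starting nodes, and they can be stored by (S2). The number of runs is therefore polynomial.

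Consider a stored node $(z,j)$ in $\Omega$. An approximation of $r(z)$ gives a list of $O(Q^2)$ lattice points, with their levels, that contains all its neighbors. Superfluous entries have zero flow. Lemma 4.3 computes these points, and computes $\Psi$ and the weights at them to any inverse polynomial accuracy. Riemann sums in (4.7) compute $\rho$ to any inverse polynomial relative accuracy. Each flow is a Lipschitz function of the bounded quantities $4^{-j}/\rho^2$, $4^{-j'}/\rho^2$, $\tau/\rho$, the two weights, and the difference of $\Psi$. Hence a step between nodes of $\Omega$ takes polynomial time. The coordinate $t$ is exact and $x$ can be refined at each step, so errors accumulate only in $s$.

Now take the path of Proposition 4.6. By (S2), its terminal node lies on some sheet $\zeta$. One of the runs for this index starts at that node, with an error of at most $u^2/2$ in $s$. While the run retraces the path, each step adds at most $3u^2/(10N)$ to this error. The total error, including that of the interval endpoints, stays below $u^2$.

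By (4.12), step 1 therefore always selects the true predecessor, and step 2 inverts (4.11). After at most $N$ steps the run reaches $z^\circ$. By (S3), it records a point within $2^{-\sigma}$ of $x^*$. ∎

**An open problem:** Randomness enters Theorem 2.1(b) only through the perturbation in Lemma 2.3. We do not know whether $\ell+O(n+m)$ pairs can be attained deterministically for all instances.

## 5. Conclusion.

Quadratic constraints with Slater points destroy the exactness of the GT result, but its division into a combinatorial part and a linear part persists. Every rational QCQP on a given ball has, at every accuracy, a polynomial-size LPCC formulation whose number of disjunctions is determined by its dimensions. With a random seed this number is linear, which is the best possible order in $n$ under the randomized exponential time hypothesis. It remains to find formulations with the same count that are small and strong enough for branch-and-bound or progressive integer programming.
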